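# Regularized Submodular Maximization with Few Shuffles

Claude

*Autonomous unpublished manuscript*

## Abstract

Kazemi, Minaee, Feldman and Karbasi gave a distributed algorithm for maximizing $g-\ell$ over sets of size at most $k$, where $g$ is monotone submodular and $\ell$ is modular. It recovers a $1-\varepsilon$ fraction of the centralized guarantee by shuffling the entire dataset among $m$ machines $1/\varepsilon$ times. In this paper, we determine how many of these shuffles can be replaced by rounds in which the data stays in place.

With $t$ shuffles, the best fraction is exactly $1-c_t$, where $c_0=1/2$ and $c_t=c_{t-1}(1-c_{t-1})$. Thus one shuffle gives $3/4$, and reaching $1-\varepsilon$ takes $1/\varepsilon-\ln(1/\varepsilon)+O(1)$ shuffles. Our hard instances withstand $\Omega(k/\log k)$ rounds and $\Omega(k/\log k)$ machines. Both ranges are optimal up to logarithmic factors: in particular, we prove that a single shuffle suffices once $m\gg k\log k$. The obstruction also affects the classical greedy algorithm without a regularizer, which can stall at ratio $0.6<1-1/e$ on a fixed random partition.

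## 1 Introduction

Data summarization asks for a few items that represent a large collection and are cheap to use. Representativeness is commonly measured by a non-negative function $g\colon 2^{\mathcal N}\to\mathbb R$ on a ground set of size $n$. We assume that $g$ is monotone and submodular, that is, the marginal $g(u\mid S)=g(S\cup\{u\})-g(S)$ is non-negative and does not increase as $S$ grows. Given costs $\ell_u\ge0$, let $\ell(S)=\sum_{u\in S}\ell_u$ and $f=g-\ell$. **Regularized submodular maximization** is the problem of finding
$$OPT\in\arg\max_{S\subseteq\mathcal N,\ |S|\le k} f(S).\tag{1}$$
The Distorted-Greedy algorithm of Harshaw et al. [9] finds a set of value at least
$$B=(1-e^{-1})\,g(OPT)-\ell(OPT).$$
We assume $B\ge0$ throughout, since the guarantee is otherwise trivial.

Kazemi et al. [10] distribute this algorithm over $m$ machines. Each round begins with a *shuffle*, which sends every element to a uniformly random machine. Each machine then runs Distorted-Greedy on its own elements together with all earlier solutions, and broadcasts the result. After $R$ rounds, the best solution $D$ obeys $\mathbb E[f(D)]\ge(1-1/R)B$ [10, Theorem 3].

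Their algorithm removes the data replication in the framework of Barbosa et al. [3], but it still moves the whole dataset in every round. The size of the broadcasts, in contrast, does not depend on $n$. It is therefore natural to shuffle rarely and keep each partition for many rounds. A *schedule* splits the $R$ rounds, in advance, into $t$ consecutive *epochs*, and the data is shuffled only at the start of an epoch. The algorithm of [10] is the case $t=R$.

**Our Results.** Let
$$c_0=\tfrac12,\qquad c_t=c_{t-1}(1-c_{t-1}),$$
so that $c_1=1/4$, $c_2=3/16$ and $c_3=39/256$. In Section 4, we construct instances on which extra rounds cannot make up for missing shuffles.

**Theorem 1.** *For every integer $t\ge1$ and every $\varepsilon>0$, there is a constant $\kappa$ with the following property. If*
$$m,k\ge\kappa\qquad\text{and}\qquad m+R\le \frac{k}{\kappa\ln k},\tag{2}$$
*then every schedule with $t$ shuffles and $R$ rounds has an instance with $\mathrm{poly}(k)$ elements on which $B>0$ and*
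$$\mathbb E[f(D)]\le(1-c_t+\varepsilon)\,B.$$

When $\ell=0$, Distorted-Greedy is the classical greedy algorithm. A loss of order $1/t$ remains in this case.

**Theorem 2.** *For every $t\ge1$, there is a constant $\kappa$ such that, under (2), every schedule with $t$ shuffles and $R$ rounds has an instance with $\ell=0$ on which*
$$\mathbb E[g(D)]\le\Big(1-e^{-1}-\frac1{40t}\Big)\,g(OPT).$$
*For $t=1$, the coefficient can be replaced by $0.6$.*

In Section 5, we show that the constant in Theorem 1 is exact.

**Theorem 3.** *If each of the $t$ epochs has at least $\Lambda$ rounds, then for all $m$ and $k$,*
$$\mathbb E[f(D)]\ge(1-c_t-1/\Lambda)\,B.$$

For a single partition, this raises the fraction $1/2$ given by the analyses of [2, 10] towards $3/4$. In general, the identity $1/c_{t+1}=1/c_t+1+c_t+O(c_t^2)$ gives $1/c_t=t+\ln t+O(1)$. Hence, extra rounds save only logarithmically many of the $1/\varepsilon$ shuffles used in [10].

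**Corollary 4.** *Among schedules with $o(k/\log k)$ rounds, the least number of shuffles that guarantees $\mathbb E[f(D)]\ge(1-\varepsilon)B$ for all $m$ and all large $k$ is $1/\varepsilon-\ln(1/\varepsilon)+O(1)$.*

The answer changes when there are many machines.

**Theorem 5.** *With a single shuffle and $m\ge2$ machines,*
$$\mathbb E[f(D)]\ge\Big(1-\frac1R-\frac{2k(2+\ln m)}{m}\Big)B.$$

Thus the bound on $m$ in (2) is optimal up to a factor of $O(\log^2k)$. The bound on $R$ is optimal up to a factor of $O(\log k)$, because $k+1$ rounds always reproduce the centralized solution (see Section 3).

Theorems 1 and 2 concern the algorithm of [10] under all fixed schedules. They are not lower bounds for arbitrary distributed algorithms. For example, a machine can split its data at random among several virtual machines. By Theorem 5, one shuffle then gives $(1-\varepsilon)B$, at the price of broadcasting $O(mk+\varepsilon^{-1}k^2\log(k/\varepsilon))$ elements per round instead of $mk$.

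## 2 Related Work

Nemhauser et al. [16] proved the $1-1/e$ guarantee of the greedy algorithm. Guarantees for the sum of a submodular and a modular function originate with Sviridenko et al. [18]. Faster algorithms were given by Feldman [7], Harshaw et al. [9] and Nikolakaki et al. [17].

Running greedy on parts of the data and merging the results was proposed by Mirzasoleiman et al. [14]. Barbosa et al. [2] and Mirrokni and Zadimoghaddam [13] showed that a random partition makes this a constant-factor approximation. The multi-round algorithms of [3, 10] are the closest work to ours. Both draw fresh partitions in every round, and their analyses rely on this independence. We are not aware of an earlier analysis of these algorithms with reused partitions. Other MapReduce algorithms filter the data against a sample whose size grows with $n$ [11, 12]. Assadi and Khanna [1] proved round lower bounds for adversarially partitioned data.

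We use several existing ideas. Our analysis follows [2, 10] in tracking the optimal elements that a machine would reject. The description of solutions by their violators, and the bound on the expected number of violators, come from the study of Clarkson's algorithm [4, 8]. The proof of Theorem 5 is similar in spirit to round compression [5] and to description-length bounds in adaptive data analysis [6].

Our instances build on the standard layered tight example for greedy. They also use the fact that any set function becomes submodular after adding a sufficiently concave function of the cardinality (see [15] and [10, Section 5]). Finally, they use the modular-sum trick familiar from hat-guessing puzzles.

## 3 Distributed Algorithm

On input $X\subseteq\mathcal N$, Distorted-Greedy starts from $S=\varnothing$ and performs steps $s=1,\dots,k$. In step $s$, the *score* of $u\in X\setminus S$ is
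$$\gamma_s\,g(u\mid S)-\ell_u,\qquad\text{where }\gamma_s=(1-1/k)^{k-s}.$$
The element of highest score is added if its score is positive. Ties are broken by a fixed order on $\mathcal N$. We write $\mathcal A(X)$ for the output. By [9, Theorem 3],
$$f(\mathcal A(X))\ge(1-e^{-1})\,g(T)-\ell(T)\qquad\text{for all }T\subseteq X\text{ with }|T|\le k.\tag{3}$$
That theorem is stated for an optimal $T$, but its proof applies to every $T$: step $s$ raises the potential $\gamma_sg(S)-\ell(S)$ by at least $(\gamma_sg(T)-\ell(T))/k$. In particular, $f(\mathcal A(X))\ge0$.

> **Algorithm 1: Distributed Distorted-Greedy with a schedule**
>
> 1. Let $C_0\gets\varnothing$.
> 2. For $r=1,\dots,R$, where $j$ denotes the epoch of round $r$:
>    - If $r$ opens epoch $j$, assign each element to an independent, uniformly random machine. Let $\mathcal N_{j,i}$ be the set assigned to machine $i$.
>    - Each machine $i$ computes $S_{r,i}\gets\mathcal A(\mathcal N_{j,i}\cup C_{r-1})$.
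>    - Let $C_r\gets C_{r-1}\cup\bigcup_iS_{r,i}$.
> 3. Return a set $D$ maximizing $f$ among the sets $S_{r,i}$.

We call $C_r$ the *pool* and $\mathcal N_{j,i}$ a *part*. Machine $i$ *owns* this part during epoch $j$. Parts with different indices $(j,i)$ are regarded as different.

In the last round, [10] considers only the solution of machine 1. This does not affect our results, since our hard instances bound all solutions and our guarantees use only machine 1.

By induction, $C_r$ contains the elements chosen in the first $r$ steps of the centralized run. Indeed, a machine that has the earlier choices and the next one repeats all of them. Hence every machine outputs $\mathcal A(\mathcal N)$ in round $k+1$.

## 4 Hard Instances

We first describe the idea for one shuffle. Suppose that, in every round, the same half of the machines would accept an optimal element $o$. With probability $1/2$, the owner of $o$ lies in the other half, and $o$ never enters the pool. A given machine then wants $o$ but lacks it with probability $1/4$.

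The difficulty is to make the *same* machines want $o$ round after round. All machines run the same memoryless algorithm, and any element that affects one machine's solution immediately becomes available to all of them. We show that the objective function can nevertheless give the machines lasting identities.

### 4.1 How to Program Distorted-Greedy?

A *program* is a deterministic procedure that accesses a set $X\subseteq\mathcal N$ through *probes* of the form "is $u\in X$?". It never probes an element twice. A positive answer is a *hit*. The program stops at its $k$-th hit, or earlier if an instruction cannot be carried out.

Fix a non-negative monotone submodular function $g_0$ and costs $\ell$. A run on $X$ is *legal* if it has $k$ hits $u_1,\dots,u_k$ and the following holds for every $s$. With respect to $g_0$ and $S=\{u_1,\dots,u_{s-1}\}$, the step-$s$ score of $u_s$ is non-negative and is the maximum over $X\setminus S$.

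**Lemma 6.** *Let $k\ge2$. For every program and every $\eta>0$, there is a monotone submodular $g$ with $g_0\le g\le g_0+\eta$ and the following property. Whenever the run on $X$ is legal, Distorted-Greedy with objective $g-\ell$ and input $X$ outputs exactly the hits of that run.*

*Proof.* For non-empty $S$, run the program on $S$ itself. If it hits all of $S$, with the last hit at probe number $\nu$, let $\psi(S)=1/\nu$. In all other cases, let $\psi(S)=0$. Define
$$\chi(S)=\psi(S)+|S|\,(2n+1-|S|).$$
The second term has marginals $2n-2|S|\ge2$ and second differences $-2$. Since $0\le\psi\le1$, the function $\chi$ is strictly increasing and submodular. Let $g=g_0+\eta'\chi$, where $\eta'>0$ is so small that $\eta'\chi\le\eta$ and all strict inequalities between scores are preserved.

Consider a legal run on $X$. Let $S=\{u_1,\dots,u_{s-1}\}$, and suppose that $u_s$ is hit at probe $\nu$. Every earlier probe is to an element of $S$ or an element outside $X$. Hence, for any $u\in X\setminus S$, the run on $S\cup\{u\}$ makes the same first $\nu$ probes. This gives $\psi(S\cup\{u_s\})=1/\nu$, and $\psi(S\cup\{u\})<1/\nu$ for $u\ne u_s$. With respect to $g$, the score of $u_s$ is therefore positive and strictly largest. The lemma follows by induction on $s$. ∎

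### 4.2 How Can a Machine Remember?

Fix $t$, an integer $Q\ge4$ and a small $\eta>0$, and let $L=\lceil48Q\ln k\rceil$. The constant $\kappa$ is always chosen last, and the constants hidden in $O(\cdot)$ do not depend on it.

A *block* is a set of $QLm$ elements. Each of our instances contains $O(k)$ disjoint blocks. Both instances contain the following *auxiliary* elements:

- clock sets $W_1,\dots,W_R$, each of size $L$;
- registers $K_1,\dots,K_R$, each of which is a block;
- $2km$ fillers.

If round $r$ opens epoch $j$, the *type* of machine $i$ in that epoch is
$$b_{j,i}=|K_r\cap\mathcal N_{j,i}|\bmod Q.$$
Since $Q$ divides $|K_r|$, we have
$$\textstyle\sum_ib_{j,i}\equiv0\pmod Q.\tag{4}$$

Let $\mathcal G$ be the event that the following three conditions hold.

- **(G1)** No part contains a whole clock set, and every part contains at least $k$ fillers.
- **(G2)** For every block, the number of its elements in any one part differs from $QL$ by less than $L/2$. The number in the union of any two different parts exceeds $3QL/2$.
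- **(G3)** In every epoch, the type of a uniformly random machine is within total variation distance $\eta$ of uniform.

**Lemma 7.** *Under (2) with $\kappa$ large enough, $\Pr[\mathcal G]\ge1-\eta$.*

The proof uses standard concentration bounds and appears in Appendix A. Both of our programs begin with Algorithm 2, and they probe no clock set or register afterwards.

> **Algorithm 2: Preamble**
>
> 1. Probe all of $W_1$, then all of $W_2$, and so on. Stop after the first set $W_r$ in which some probe fails, and treat $r$ as the current round.
> 2. Probe all of $K_r$, and let $x$ be the number of hits in it. If $r$ opens an epoch, let $b\gets x\bmod Q$. Otherwise, let $b\gets(-x')\bmod Q$, where $x'$ is the integer nearest to $x/L$.
> 3. If round $r+1$ belongs to the same epoch, probe $K_{r+1}$ until there are $bL$ hits in it.

**Lemma 8.** *Let $g$ be given by Lemma 6. Suppose that $\mathcal G$ holds and that the runs on all machines' inputs before round $r$ are legal. Then, on the input of machine $i$ in round $r$, the preamble finds the correct round $r$ and the correct type $b=b_{j,i}$. It makes at most $RL+2QLm=O(k/\kappa)$ hits.*

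*Proof.* The bound on the number of hits is immediate. For the rest, we use induction on $r$. By Lemma 6, the pool consists of the hits of the earlier rounds. It therefore contains all of $W_1,\dots,W_{r-1}$ and nothing from $W_r$. By (G1), Line 1 stops at $W_r$.

If $r$ opens an epoch, then $K_r$ has never been probed. Hence $x=|K_r\cap\mathcal N_{j,i}|$ and $b=b_{j,i}$.

Otherwise, in round $r-1$ each machine $i'$ added exactly $b_{j,i'}L$ of its own elements of $K_r$ to the pool. It had enough of them by (G2). Therefore,
$$x=|K_r\cap\mathcal N_{j,i}|+L\sum_{i'\ne i}b_{j,i'}.$$
By (G2) and (4), we get $x'=Q+\sum_{i'\ne i}b_{j,i'}\equiv-b_{j,i}\pmod Q$. ∎

Below, to *pad to $s$* means to probe new fillers until the total number of hits is $s$.

### 4.3 Proof of Theorem 1

Let $Q=2^{2^t}$, so that $Qc_0,\dots,Qc_t$ are integers. Choose a small $\eta>0$, then a large integer $H$ and a large multiple $p$ of $Q$. Define
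$$w=\lfloor(c_t-2t\eta)p\rfloor\le p/4,\qquad\theta_x=e^{x/H-1},\qquad y_h=e^{-h/H}.$$

**The instance.** The function $g_0$ is the measure covered in a universe of $p$ columns $\{a\}\times(0,1]$, where $a\in[p]$. There are three kinds of elements.

- For each $a\in[p]$, the element $o_a$ covers column $a$ and costs $\theta_{3/2}$.
- For each $Y\subseteq[p]$ with $|Y|=w$ and each level $1\le h\le H-1$, there is a block of copies of the *decoy* $(Y,h)$. This decoy covers $([p]\setminus Y)\times(y_h,y_{h-1}]$, and its cost is $\theta_h$ times the measure of this set.
- Auxiliary elements cover nothing and cost nothing. Besides those of Section 4.2, they include a *flag* block $F_{r,a}$ for each $r\le R+1$ and $a\in[p]$.

Split the cost of each decoy evenly among its columns. A column covered once at every level contributes to $g_0-\ell$ the amount
$$v=\sum_{h=1}^{H-1}(1-\theta_h)(y_{h-1}-y_h)=1-y_{H-1}-\frac{(H-1)(e^{1/H}-1)}{e},$$
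which tends to $1-2/e$ as $H\to\infty$.

Without $o_a$, column $a$ contributes at most $v$. With $o_a$, it contributes at most $1-\theta_{3/2}$, with equality only if no chosen decoy meets it. For large $H$ we have $v<1-\theta_{3/2}$. Hence every maximizer of $g_0-\ell$ consists of all the elements $o_a$ and some auxiliary elements. This remains true after a sufficiently small perturbation by Lemma 6, and so
$$B\ge p\,(1-e^{-1}-\theta_{3/2})>0.\tag{5}$$

**The program.** Column $a$ is *open* to type $b$ in epoch $j$ if $(a+b)\bmod Q<Qc_{t-j}$. Each column is open to a $c_{t-j}$ fraction of the types, and each type has $c_{t-j}p$ open columns.

For $1\le x\le H$, let $s_x$ be the first step $s$ with $\gamma_s\ge\theta_x$. Then $s_x=xk/H+O(1)$. To *take* a decoy means to probe its copies until the first hit.

> **Algorithm 3: Program for Theorem 1**
>
> 1. Run the preamble to obtain $r$ and $b$. Let $j$ be the epoch of $r$.
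> 2. For each $a$, probe all of $F_{r,a}$. Call $a$ *flagged* if this gives more than $3QL/2$ hits.
> 3. Let $Y$ consist of the first $w$ unflagged columns that are open to $b$ in epoch $j$.
> 4. Pad to $s_1-1$ and take $(Y,1)$.
> 5. Pad to $s_{3/2}-1$ and probe $o_a$ for every $a\in Y$.
> 6. For every $a$ such that $a$ is flagged or $o_a$ was hit, probe all of $F_{r+1,a}$.
> 7. For $h=2,\dots,H-1$, pad to $s_h-1$ and take $(Y,h)$. Finally, pad to $k$.

Let $g$ be obtained from $g_0$ and this program by Lemma 6.

**Lemma 9.** *Suppose that $\mathcal G$ holds and that Lines 1–3 can be carried out on a machine's input. Then the run on that input is legal.*

*Proof.* Apart from padding and decoys, the program makes $O(k/\kappa)$ hits. This is less than $k/(4H)$ for large $\kappa$, so no padding target is overshot. Fillers and decoys are available by (G1) and (G2). Hence the run has $k$ hits. Auxiliary elements always have score zero, and we examine the other elements in turn.

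*Decoys of level $h$.* Their scores are negative before step $s_h$. At step $s_h$, the decoy $(Y,h)$ is disjoint from everything covered so far. Its score is therefore non-negative and is the maximum within its level. After that step, a decoy of level $h$ has marginal at most $w(y_{h-1}-y_h)$. Its cost exceeds $e^{-1}(p-w)(y_{h-1}-y_h)$. Since $p-w\ge3w$ and $3>e$, its score is negative.

*Elements $o_a$ with $a\notin Y$.* When $h$ decoys have been taken, the score of $o_a$ is
$$\gamma_sy_h-\theta_{3/2}=y_h(\gamma_s-\theta_{h+3/2}).$$
For $h\le H-2$, this is negative because $s\le s_{h+1}<s_{h+3/2}$. For $h=H-1$, it is negative because $\theta_{H+1/2}>1$.

*Elements $o_a$ with $a\in Y$.* They all have score $\gamma_s-\theta_{3/2}$. This is negative before step $s_{3/2}$ and non-negative from then on. The available ones are hit consecutively starting at that step, and before step $s_2$.

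Thus every hit has a non-negative score that is the maximum among the available elements. ∎

Call column $a$ *hidden through epoch $j$* if, in each epoch $j'\le j$, it is not open to the type of the owner of $o_a$. Let $\mathcal G'$ be the event that:

- no part contains two of the elements $o_a$; and
- for every epoch $j$ and type $b$, at least $w$ columns are both open to $b$ in epoch $j$ and hidden through epoch $j$.

**Lemma 10.** $\Pr[\mathcal G'\mid\mathcal G]\ge1-2\eta$.

*Proof.* Fix the owners of all elements other than the $o_a$ so that $\mathcal G$ holds. This fixes all types. The first condition fails with probability at most $tp^2/m\le\eta$.

The columns are hidden through epoch $j$ independently of each other. By (G3), each is hidden with probability at least $\prod_{j'\le j}(1-c_{t-j'})-t\eta$. The recursion defining $c_t$ gives
$$c_{t-j}\prod_{j'\le j}(1-c_{t-j'})=c_t.$$
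So, among the $c_{t-j}p$ columns open to $b$, the expected number of hidden ones is at least $(c_t-t\eta)p$. By Hoeffding's inequality, the second condition fails with probability at most $tQ\exp(-2t^2\eta^2p)$. This is at most $\eta$ for large $p$. ∎

**Lemma 11.** *If $\mathcal G$ and $\mathcal G'$ hold, then the runs of all machines in all rounds are legal, and each run hits at most one of the elements $o_a$.*

*Proof.* Suppose that all runs before round $r$ are legal. Then the pool's share of $F_{r,a}$ consists of the elements that were owned by the machines which probed this block in Line 6 of round $r-1$. By (G2), a machine finds $a$ flagged exactly when one of those machines had a part different from its own current part. In particular, no machine finds $a$ flagged before $o_a$ has entered the pool.

An element $o_a$ can enter the pool only through its owner, and only if $a$ is open to the owner's type. Hence a column hidden through the current epoch is unflagged. By Lemma 8 and $\mathcal G'$, Lines 1–3 can be carried out in round $r$. Lemma 9 completes the induction.

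Now suppose that $o_a$ first enters the pool in round $r$, from a part $P$. In round $r+1$, every machine whose part is not $P$ finds $a$ flagged and renews the flag in Line 6. There are at least two such machines, so all machines find $a$ flagged from round $r+2$ on. Thus $o_a$ is only ever hit by a machine that owns it. By $\mathcal G'$, a machine owns at most one such element. ∎

*Proof of Theorem 1.* With probability at least $1-3\eta$, both $\mathcal G$ and $\mathcal G'$ hold. In this case, Lemmas 6 and 11 show that $g_0-\ell$ is at most $(p-w)v+1$ on every solution $S_{r,i}$. In all cases it is at most $p$. By (5),
$$\frac{\mathbb E[f(D)]}{B}\le\frac{(p-w)v+1+3\eta p+\eta}{p\,(1-e^{-1}-\theta_{3/2})}.$$
Both $v$ and $1-e^{-1}-\theta_{3/2}$ tend to $1-2/e$ as $H$ grows. For small $\eta$ and large $H$ and $p$, the right-hand side is therefore at most $1-c_t+\varepsilon$. ∎

The construction also shows that [10, Theorem 3] is tight for every fixed $R\ge4$. Let $t=R$, choose $p$ divisible by $R$, and put $w=p/R$. In Line 3, let $Y$ be the $r$-th group of $w$ columns. The elements $o_a$ of this group have not been probed before, so only their owners can hit them. The same calculation gives a ratio arbitrarily close to $1-1/R$.

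### 4.4 Proof of Theorem 2

Let $Q=5t$ and $q=1/Q$. Use $p=Q\lceil k/Q\rceil$ columns, and put
$$d=(1-q)p,\qquad y_h=(1-1/d)^h,\qquad k_0=\lceil\eta k\rceil.$$
As before, $o_a$ covers column $a$. For each type $b$ and level $1\le h\le k$, there is a block of copies of a decoy $(b,h)$. It covers $(y_h,y_{h-1}]$ in the $d$ columns $a\not\equiv b\pmod Q$, so its measure is $y_{h-1}$.

Let $g_0(S)$ be the measure covered by $S$, plus the minimum of $k_0$ and the number of auxiliary elements in $S$. All singletons have value at most 1, so the optimum of $g_0$ is $k$.

The program runs the preamble and pads to $k_0$. It then probes $o_a$ for all $a\equiv b\pmod Q$. Finally, it takes $(b,1),(b,2),\dots$ until it has $k$ hits. Let $g$ be given by Lemma 6.

We claim that all runs are legal when $\mathcal G$ holds. The hits before the first decoy have marginal 1. After $h$ decoys, the marginals are as follows.

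- The decoy $(b,h+1)$ has marginal $y_h$, and no decoy of level above $h$ has more.
- Every remaining available $o_a$ has marginal $y_h$, and auxiliary elements have marginal 0.
- A decoy of level at most $h$ has marginal at most $qp/d=1/(Q-1)\le1/4$.

As $k$ grows, $y_k\to e^{-1/(1-q)}\ge e^{-5/4}>1/4$. This proves the claim, and Lemma 8 then applies in every round.

An element $o_a$ with $a\equiv b$ is available to a machine of type $b$ only if its owner has type $b$ in some epoch. Given the types, these events are independent over $a$. By (G3), each has probability at most $t(q+\eta)=1/5+t\eta$. By Lemma 7 and Hoeffding's inequality, with probability at least $1-2\eta$ all runs are legal and each hits at most $(1/5+2t\eta)qp$ of the elements $o_a$.

A legal run with $x$ such hits has $g_0$-value $k_0+x+d(1-y_{k-k_0-x})$, which is non-decreasing in $x$. For small $\eta$ and large $\kappa$, the ratio $\mathbb E[g(D)]/g(OPT)$ is therefore at most
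$$\Gamma=\frac q5+(1-q)\Big(1-\exp\Big(-\frac{1-q/5}{1-q}\Big)\Big)$$
plus an arbitrarily small error. For $t=1$, we have $\Gamma=0.04+0.8(1-e^{-1.2})<0.6$. For general $t$, the inequality $e^{-z}\ge e^{-1}(2-z)$ gives
$$\Gamma\le1-\frac1e-q\Big(1-\frac2e-\frac{1-e^{-1}}5\Big)<1-\frac1e-\frac{0.027}{t}.$$
Since $0.027>1/40$, the theorem follows. ∎

## 5 Approximation Guarantees

We now return to arbitrary instances. The following observation is a form of the consistency property used in [2, 10].

**Observation 12.** *Every possible output $S$ of $\mathcal A$ has a set of violators $V(S)\subseteq\mathcal N\setminus S$ such that*
$$\mathcal A(X)=S\iff S\subseteq X\ \text{ and }\ X\cap V(S)=\varnothing.$$
*Consequently, for $u\notin X$, we have $u\in V(\mathcal A(X))$ if and only if $u\in\mathcal A(X\cup\{u\})$.*

*Proof.* Deleting unchosen elements changes no step. So every run with output $S$ coincides with the run on $S$ itself. Let $V(S)$ contain each $u\notin S$ that, in some step of this run, has a positive score and is preferred to the element chosen in that step, if there is one. A superset of $S$ reproduces the run exactly when it avoids $V(S)$.

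For the last claim, each of the conditions $u\notin V(\mathcal A(X))$ and $u\notin\mathcal A(X\cup\{u\})$ is equivalent to $\mathcal A(X\cup\{u\})=\mathcal A(X)$. ∎

For $o\in OPT$, define $\beta_r(o)=\Pr[o\in V(S_{r,1})]$.

**Lemma 13.** *Suppose that there is a distribution over rounds under which the mean of $\beta_r(o)$ is at most $\beta$ for every $o\in OPT$. Then $\mathbb E[f(D)]\ge(1-\beta)B$.*

*Proof.* Since $f(D)\ge0$ and $B\ge0$, we may assume $\beta<1$. Draw $r$ from the distribution, and let $T=OPT\setminus V(S_{r,1})$. Form $T'$ by keeping each $o\in T$ independently with probability $(1-\beta)/\Pr[o\in T]$. Every element of $OPT$ then lies in $T'$ with probability exactly $1-\beta$.

By Observation 12, $\mathcal A(S_{r,1}\cup T')=S_{r,1}$. So (3) gives
$$f(D)\ge(1-e^{-1})\,g(T')-\ell(T').$$
Clearly, $\mathbb E[\ell(T')]=(1-\beta)\ell(OPT)$. Order $OPT$ as $o_1,o_2,\dots$. By submodularity,
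$$g(T')\ge g(\varnothing)+\sum_{o_a\in T'}g(o_a\mid\{o_1,\dots,o_{a-1}\}).$$
Taking expectations gives $\mathbb E[g(T')]\ge(1-\beta)g(OPT)$, and the lemma follows. ∎

From now on, fix $o\in OPT$, and write $\beta_r=\beta_r(o)$ and $z_r=\Pr[o\notin C_r]$. Consider the execution in which $o$ is deleted and all other elements keep their owners. Let $S'_{r,i}$ be its solutions, and let $a_{r,i}$ be the indicator of $o\in V(S'_{r,i})$.

For a round $r$ of epoch $j$, let $M_r$ be the set of machines $i$ with $a_{r',i}=1$ for some round $r'\le r$ of that epoch. Define $M_r^-$ in the same way with $r'<r$. Put $q_r=|M_r|/m$ and $q_r^-=|M_r^-|/m$. Finally, let $I_j$ indicate that $o$ is outside the pool when epoch $j$ begins.

By Observation 12, the two executions agree until the first round $r$ in which the owner $i$ of $o$ has $a_{r,i}=1$. In that round, $o$ enters the pool. The owner of $o$ in epoch $j$ is uniform, and it is independent of $I_j$ and the execution without $o$. Therefore,
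$$z_r=\mathbb E[I_j(1-q_r)],\qquad z_{r-1}=\mathbb E[I_j(1-q_r^-)].\tag{6}$$

If $o\in V(S_{r,i})$, then $o$ is not in the input of machine $i$. In that case $o\notin C_{r-1}$ and $S_{r,i}=S'_{r,i}$, so $a_{r,i}=1$. By the symmetry between machines,
$$\beta_r\le\mathbb E\Big[I_j\,(1-q_r^-)\cdot\frac1m\sum_ia_{r,i}\Big].\tag{7}$$

### 5.1 Proof of Theorem 3

Let $\zeta_j$ be the value of $z_r$ at the end of epoch $j$, with $\zeta_0=1$. Then $\mathbb E[I_j]=\zeta_{j-1}$.

Fix a round $r$ of epoch $j$, and let $c=c_{t-j}\le1/2$. We have $\frac1m\sum_ia_{r,i}\le q_r$. Moreover, since $q_r^-\le q_r$ and $(q_r-c)^2\ge0$,
$$(1-q_r^-)\,q_r\le(1-q_r^-)-(1-q_r)^2\le(1-q_r^-)-2(1-c)(1-q_r)+(1-c)^2.$$
Together with (6) and (7), this gives
$$\beta_r\le(z_{r-1}-z_r)-(1-2c)\,z_r+(1-c)^2\zeta_{j-1}.$$
Here $z_r\ge\zeta_j$, and the differences $z_{r-1}-z_r$ sum to at most 1. So the average $\bar\beta_j$ of $\beta_r$ over epoch $j$ obeys
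$$\bar\beta_j\le\frac1\Lambda+(1-c_{t-j})^2\,\zeta_{j-1}-(1-2c_{t-j})\,\zeta_j.\tag{8}$$

We claim that, for each $h=1,\dots,t$, some distribution on the last $h$ epochs makes the mean of $\bar\beta_j$ at most $1/\Lambda+c_h\zeta_{t-h}$. The distribution will not depend on $o$. For $h=1$, this is (8) with $j=t$.

To pass from $h$ to $h+1$, let $c=c_h$ and $j=t-h$. Give weight $c/(1-c)$ to epoch $j$, and weight $(1-2c)/(1-c)$ to the previous distribution. By (8), the new mean is at most
$$\frac1\Lambda+\frac{c}{1-c}\Big[(1-c)^2\zeta_{j-1}-(1-2c)\zeta_j\Big]+\frac{1-2c}{1-c}\,c\,\zeta_j=\frac1\Lambda+c_{h+1}\,\zeta_{j-1}.$$
This proves the claim. The theorem follows from the case $h=t$ and Lemma 13. ∎

### 5.2 Proof of Theorem 5

The next lemma shows that, with many machines, a typical machine behaves as if its data had just been shuffled. In particular, no objective can give the machines lasting types as in Section 4.2.

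**Lemma 14.** *Consider an execution with one shuffle, and fix a round $r$. Let $\mathcal H$ be the list of all solutions $S_{r',i}$ with $r'<r$, and let $C=C_{r-1}$. Let $Z$ be a fresh sample that contains each element independently with probability $1/m$, and put $S^*=\mathcal A(Z\cup C)$. Let $\delta_i$ be the total variation distance between the laws of $S_{r,i}$ and $S^*$, both conditioned on $\mathcal H$. Then*
$$\mathbb E\Big[\frac1m\sum_i\delta_i\Big]\le\frac{2k(2+\ln m)}m.$$

*Proof.* For $u\notin C$, let $J_u$ be the set of machines $i$ such that $u\in V(S_{r',i})$ for some $r'<r$. Put $x_u=|J_u|/m$ and $x(U)=\sum_{u\in U}x_u$.

By Observation 12, a possible value of $\mathcal H$ occurs exactly when, for all $r'<r$ and all $i$,
$$S_{r',i}\setminus C_{r'-1}\subseteq\mathcal N_{1,i}\qquad\text{and}\qquad V(S_{r',i})\cap\mathcal N_{1,i}=\varnothing.$$
These conditions restrict each element's owner separately. Hence, given $\mathcal H$, the owners of the elements $u\notin C$ are independent, and the owner of $u$ is uniform outside $J_u$. If $\pi_{u,i}$ is the conditional probability that machine $i$ owns $u$, then $\sum_i|\pi_{u,i}-1/m|=2x_u$.

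For $u\notin C$, the event $u\in S^*\cup V(S^*)$ equals the event $u\in\mathcal A(Z\cup C\cup\{u\})$. It therefore depends only on $Z\setminus\{u\}$. Let $\sigma_u$ be its probability given $\mathcal H$. We have $\frac1m\sum_{u\notin C}\sigma_u=\mathbb E[\,|S^*\setminus C|\mid\mathcal H]\le k$. Since $V(S^*)$ avoids $C$, it follows that
$$\mathbb E\big[\,|V(S^*)|\;\big|\;\mathcal H\big]=\Big(1-\frac1m\Big)\sum_{u\notin C}\sigma_u\le(m-1)k.\tag{9}$$

Given $\mathcal H$, couple $\mathcal N_{1,i}\setminus C$ with $Z\setminus C$ independently across elements, so that they disagree on $u$ with probability $|\pi_{u,i}-1/m|$. If they agree on $(S^*\cup V(S^*))\setminus C$, then $S_{r,i}=S^*$. A union bound gives $\delta_i\le\sum_{u\notin C}\sigma_u|\pi_{u,i}-1/m|$, and so
$$\frac1m\sum_i\delta_i\le\frac2m\sum_{u\notin C}\sigma_ux_u\le\frac2m\Big(k+\mathbb E\big[x(V(S^*))\mid\mathcal H\big]\Big).\tag{10}$$

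It remains to bound $\mathbb E[x(V(S^*))]$. We first show that every fixed set $U$ obeys
$$\mathbb E\big[\mathbf 1\{U\cap C=\varnothing\}\,e^{x(U)}\big]\le1.\tag{11}$$
Fix the owners of the elements outside $U$, and run the first $r-1$ rounds with $U$ deleted. Define $J'_u$ and $x'_u$ from the solutions of this execution. By Observation 12, the real execution has $U\cap C=\varnothing$ exactly when no $u\in U$ has its owner in $J'_u$. In that case the two executions agree, so $x(U)=x'(U)$. This event has probability $\prod_{u\in U}(1-x'_u)\le e^{-x'(U)}$, which proves (11).

For each possible output $S$, let
$$\mu(S)=\Pr[\mathcal A(Z)=S]=m^{-|S|}(1-1/m)^{|V(S)|}.$$
These numbers sum to 1. Using $V(S^*)\cap C=\varnothing$ and (11),
$$\mathbb E\big[\mu(S^*)\,e^{x(V(S^*))}\big]\le\sum_S\mu(S)\,\mathbb E\big[\mathbf 1\{V(S)\cap C=\varnothing\}\,e^{x(V(S))}\big]\le1.$$
By Jensen's inequality and (9),
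$$\mathbb E[x(V(S^*))]\le\mathbb E\Big[\ln\frac1{\mu(S^*)}\Big]\le k\ln m+\frac{\mathbb E|V(S^*)|}{m-1}\le k(1+\ln m).$$
Substituting this into the expectation of (10) proves the lemma. ∎

*Proof of Theorem 5.* There is only one epoch, and $I_1=1$. By (6),
$$z_{r-1}-z_r=\mathbb E\Big[\frac1m\sum_{i\notin M_r^-}a_{r,i}\Big].$$
Subtracting this from (7) gives
$$\beta_r-(z_{r-1}-z_r)\le\mathbb E\Big[\frac1m\sum_i\lambda_i\,a_{r,i}\Big],\qquad\text{where }\lambda_i=1-q_r^--\mathbf 1\{i\notin M_r^-\}.$$

Apply Lemma 14 to the execution without $o$. The coefficients $\lambda_i$ are determined by its history $\mathcal H$. They lie in $[-1,1]$ and sum to zero. Moreover, $\mathbb E[a_{r,i}\mid\mathcal H]$ is within $\delta_i$ of $\Pr[o\in V(S^*)\mid\mathcal H]$, which does not depend on $i$. Therefore,
$$\beta_r\le z_{r-1}-z_r+\frac{2k(2+\ln m)}m.$$
The differences $z_{r-1}-z_r$ sum to at most 1. The theorem now follows from Lemma 13 with the uniform distribution over rounds. ∎

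## 6 Conclusion

We determined how the accuracy of distributed Distorted-Greedy depends on the number of times the data is shuffled. In the range (2), $t$ shuffles recover exactly a $1-c_t$ fraction of the centralized guarantee in the limit. Hence the $1/\varepsilon$ shuffles of [10] can be reduced only by an additive $\ln(1/\varepsilon)+O(1)$. When $m\gg k\log k$, one shuffle gives the guarantee of [10] up to a vanishing error.

Two questions remain open. We locate the transition in $m$ only between $k/\log k$ and $k\log k$. For $\ell=0$, Theorems 2 and 3 show that the loss is $\Theta(1/t)$, but they do not determine the constant.

## A Proof of Lemma 7

We show that each of the three conditions fails with probability tending to zero as $\kappa\to\infty$. By (2), we have $m,R\le k$, and we may assume $m\ge4$.

**(G1).** Some part contains a whole clock set with probability at most $tRm^{1-L}$. A part contains $2k$ fillers in expectation. By the Chernoff bound, some part has fewer than $k$ fillers with probability at most $tm\,e^{-k/4}$.

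**(G2).** The number of elements of a block in a part is binomial with mean $QL$. It deviates from its mean by at least $L/2$ with probability at most $2e^{-L/(12Q)}\le2k^{-4}$.

The union of two different parts contains each element independently with probability at least $2/m-1/m^2\ge7/(4m)$. So it contains at most $3QL/2$ elements of a block with probability at most $e^{-QL/56}\le k^{-4}$. There are $O(k)$ blocks and $O(k^2)$ pairs of parts, so (G2) fails with probability $O(1/k)$.

**(G3).** Fix an epoch $j$, and let $\omega=\exp(2\pi\sqrt{-1}/Q)$. For $1\le\xi<Q$, put $\phi_\xi=\frac1m\sum_i\omega^{\xi b_{j,i}}$. The elements of a register are placed independently. Hence, for $i\ne i'$,
$$\mathbb E\big[\omega^{\xi(b_{j,i}-b_{j,i'})}\big]=\Big(1-\frac2m\big(1-\cos(2\pi\xi/Q)\big)\Big)^{QLm}.$$
It follows that
$$\mathbb E|\phi_\xi|^2\le\frac1m+\exp\big(-2QL(1-\cos(2\pi/Q))\big),$$
which tends to zero. By the Cauchy–Schwarz inequality and Parseval's identity, the square of the total variation distance in (G3) is at most $\frac14\sum_\xi|\phi_\xi|^2$. Markov's inequality and a union bound over the $t$ epochs complete the proof. ∎
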